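# How Far Forcing Terms Can Speed Up Residual-Decreasing Newton–GMRES on Strongly Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be strongly monotone with modulus $\mu$, let $F'$ be Lipschitz continuous with constant $\lambda$, and set $h=\lambda\|F(x_0)\|/\mu^2$. The classical estimate for the damped phase of Newton's method is $O(h)$ steps. We determine, to within a factor $\ln h$, how far the forcing terms can lower this count in a Newton–GMRES method whose line search never increases $\|F\|$, in the worst case over all dimensions and condition numbers. On an explicit example, every sequence of forcing terms and positive step lengths needs $\Omega(h^{2/3})$ steps to halve $\|F\|$. Conversely, with unrestarted GMRES and a Wolfe line search, a scale-independent safeguard on the forcing terms completes the damped phase in $O(h^{2/3}\ln h)$ outer steps. For forcing terms at most $\eta_{\max}$ and step lengths at most one, the optimal halving count is of order $h^{2/3}+h\sqrt{1-\eta_{\max}}$, again to within a factor $\ln h$.

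**Key words.** forcing terms, inexact Newton methods, GMRES, oversolving, strongly monotone equations, lower bounds

**AMS subject classifications.** 65H10, 65F10, 65Y20

## 1. Introduction.

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and assume that, for some $\mu,\lambda>0$ and all $x,x',v$,

$$v^TF'(x)v\ge\mu\|v\|^2,\qquad \|F'(x)-F'(x')\|\le\lambda\|x-x'\|. \tag{1.1}$$

The norm is Euclidean. The Jacobian need not be symmetric, and no bound on $\|F'\|$ is assumed. Such an $F$ has exactly one zero $x_*$, and $\mu\|x-x_*\|\le\|F(x)\|$. We measure the difficulty of a starting point by the Kantorovich-type quantity

$$h\equiv\lambda\|F(x_0)\|/\mu^2 .$$

We study the following inexact Newton method [3]. Here GMRES [14] is started from zero and run in exact arithmetic without restarting. Any fixed preconditioner is regarded as part of $F$.

**Algorithm NG: Residual-Decreasing Newton–GMRES Method**

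> Given $x_0$, for $k=0,1,\dots$, as long as $F(x_k)\ne0$:
>
> 1. Select a forcing term $\eta_k\in[0,1)$.
> 2. Let $s_k$ be the first GMRES iterate for $F'(x_k)s=-F(x_k)$ with $\|F(x_k)+F'(x_k)s_k\|\le\eta_k\|F(x_k)\|$.
> 3. Select $\theta_k>0$ with $\|F(x_k+\theta_ks_k)\|\le\|F(x_k)\|$, and put $x_{k+1}=x_k+\theta_ks_k$.

Eisenstat and Walker [5] proposed the now standard forcing terms, their Choices 1 and 2, and proved fast local convergence. They tested these choices in the backtracking method INB of [4], in which $\|F\|$ decreases, $\theta_k\le1$, and $\eta_k\le\eta_{\max}<1$. Their experiments indicate that *oversolving* the Newton equation far from a solution wastes linear iterations and can also produce a worse step. Their theorems, being local, do not say how much can be gained by avoiding it.

The benchmark is the $O(h)$ estimate for damped Newton methods; see Bank and Rose [1] and Polyak and Tremba [12]. This estimate uses the bound on $\|F'(x)^{-1}\|$ but not monotonicity, and it does not improve when the steps are made inexact. Yudin and Gasnikov [16] prove a lower bound of the same order for Gauss–Newton-type methods, using an underdetermined problem to which (1.1) does not apply.

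For monotone problems there are faster methods of other kinds. The Newton proximal extragradient method of Monteiro and Svaiter [10] has complexity exponent $2/3$ for averaged iterates. The anchored method of Jiang and Yoon [8] reaches $\|F\|\le\epsilon$ in $O((\lambda\|x_0-x_*\|^2/\epsilon)^{2/5})$ oracle calls, up to a logarithm; see also [17, 18]. Under (1.1), it therefore halves $\|F\|$ in $O(h^{2/5}\ln h)$ calls. These methods shift the Jacobian, use auxiliary points, and do not require $\|F\|$ to decrease. The idea that truncating a Krylov solver can itself help the outer iteration appears in Hanke [6] for ill-posed problems and in Lim and Roosta [9] for convex minimization. For Algorithm NG under (1.1), we know of no published $o(h)$ estimate, and of no published lower bound that covers all forcing terms.

We provide both. The *halving time* of a run is the least $k$ with $\|F(x_k)\|\le\|F(x_0)\|/2$, or $\infty$ if there is none. For a given problem, take the smallest halving time among all runs with $\eta_k\le\eta_{\max}$ and $\theta_k\le1$. Let $W(h,\eta_{\max})$ be its supremum over all problems satisfying (1.1) with the given $h$, in all dimensions. The value $\eta_{\max}=1$ means that there is no cap.

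**THEOREM 1.1.** *There are absolute constants $c,C>0$ such that, for $h\ge4$ and $0\le\eta_{\max}\le1$,*

$$c\left(h^{2/3}+h\sqrt{1-\eta_{\max}}\right)\le W(h,\eta_{\max})\le C\left(h^{2/3}+h\sqrt{1-\eta_{\max}}\right)\ln h .$$

The lower bound allows the forcing terms and step lengths to be selected with complete knowledge of $F$. The upper bound is attained by a constant forcing term depending on $h$ and $\eta_{\max}$.

The examples and lower bounds are in §2. In §3, we prove the upper bound and give a safeguard that attains the exponent $2/3$ without knowledge of $h$, $\lambda$, or $\mu$. The scope of the results is discussed in §4.

**Preliminaries.** We write $G_k\equiv\|F(x_k)\|$ and

$$d_k\equiv1-\|F(x_k)+F'(x_k)s_k\|^2/G_k^2\ \ge\ 1-\eta_k^2 .$$

When a single step is considered, we drop the index $k$, write $F$ and $J$ for $F(x_k)$ and $F'(x_k)$, and mark quantities at $x_{k+1}$ with a plus sign.

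**LEMMA 1.2.** *At each step of Algorithm NG, $-F^TJs=\|Js\|^2=dG^2$.*

*Proof.* Since $s$ minimizes $\|F+Js\|$ over a subspace, $F+Js$ is orthogonal to $Js$. Both equalities follow. □

## 2. The lower bounds.

### 2.1. The examples.

The examples are steep curved valleys in the manner of Rosenbrock [13]. Each section of the valley bends into a new coordinate direction, a device related to the lower-bound constructions of Nemirovsky and Yudin [11].

Let $h\ge4$, let $N\ge1$ be an integer, and set

$$H\equiv h/4,\qquad K\equiv2H^3,\qquad \ell\equiv H/(2N).$$

The intervals $I_i\equiv(H-i\ell,\,H-(i-1)\ell]$, $1\le i\le N$, partition $(H/2,H]$. Let $\psi:\mathbb R\to\mathbb R^N$ be the continuously differentiable, piecewise quadratic function that vanishes on $[H,\infty)$ and for which $\psi_i''$ is the indicator function of $I_i$ almost everywhere. Then $\psi'$ has Lipschitz constant one, and $\|\psi'\|\le H/2$. Moreover,

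$$\psi_i=0\ \text{ on }[H-(i-1)\ell,\infty),\qquad \psi_i\text{ is affine and }\psi_i\ge\ell^2/2\ \text{ on }(-\infty,H-i\ell]. \tag{2.1}$$

For $x=(\xi,y)\in\mathbb R\times\mathbb R^N$, define

$$F(x)\equiv(\xi,w),\qquad w\equiv Ky-\psi(\xi),\qquad x_0\equiv(H,0). \tag{2.2}$$

The Jacobian is

$$F'(x)=\begin{pmatrix}1&0\\-\psi'(\xi)&KI\end{pmatrix}.$$

For $v=(v_0,\bar v)$, we have

$$v^TF'(x)v\ge\tfrac12v_0^2+\left(K-\tfrac12\|\psi'(\xi)\|^2\right)\|\bar v\|^2\ge\tfrac12\|v\|^2 .$$

Thus (1.1) holds with $\mu=1/2$ and $\lambda=1$, and $\lambda\|F(x_0)\|/\mu^2=4H=h$.

Since $(J-I)(J-KI)=0$, GMRES finds the Newton step within two iterations. In particular, the results of this section also hold for restarted GMRES($m$) with any $m\ge2$. The first GMRES iterate is $-\alpha_*F$, where $\alpha_*=F^TJF/\|JF\|^2>0$. Whatever the forcing term, the step $\theta s$ is therefore of one of two types:

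- a *Newton-type step* $-\theta J^{-1}F$, which decreases $\xi$ by $\tau\equiv\theta\xi$;
- a *residual-type step* $-\alpha F$ with $\alpha\equiv\theta\alpha_*$, which decreases $\xi$ by $\tau\equiv\alpha\xi$.

In both cases,

$$F_+=F+\theta Js-(0,R),\qquad R\equiv\int_0^\tau(\tau-t)\,\psi''(\xi-t)\,dt. \tag{2.3}$$

Given a run, let $k_*$ be the first index with $\xi_{k_*}\le H/2$. The halving time is at least $k_*$, so it suffices to bound $k_*$ from below, and we may assume that it is finite. For $k<k_*$ we have $\tau_k>0$ and $H/2<\xi_k\le G_k\le H$. Since also $|\xi_{k_*}|\le G_{k_*}\le H$,

$$\sum_{k<k_*}\tau_k\le2H. \tag{2.4}$$

### 2.2. Arbitrary forcing terms.

**THEOREM 2.1.** *Let $h\ge150$ and $N=\lfloor h^{2/3}/28\rfloor$. On problem (2.2), every run of Algorithm NG has halving time at least $N/2$.*

*Remark:* Step lengths greater than one are allowed here. The exponent comes from a balance between two quantities. Passing over an interval in one step adds at least $\ell^4/4$ to $\|F\|^2$, while the decrease in $\xi^2$ across the interval is only of order $H\ell$. The proof shows that the difference cannot be made up by removing residual left from earlier steps.

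*Proof.* For $k<k_*$, define $j_k$ by $\xi_k\in I_{j_k}$, and put $j_{k_*}\equiv N+1$. The sequence $j_k$ is nondecreasing, and $j_0=1$.

We first observe that, for $k<k_*$, the components of $y_k$, $w_k$, and $y_{k+1}$ with index $i>j_k$ vanish. For $y_k$, this follows from $y_0=0$ or from the same assertion at the preceding step. By (2.1), $\psi_i(\xi_k)=\psi_i'(\xi_k)=0$. Hence $(w_k)_i=0$, and neither type of step changes the $i$th component of $y$.

Now fix $k<k_*$. Write $j=j_k$, and let $w_i$ and $w_{+,i}$ denote the components of $w$ before and after the step. We claim that

$$S\equiv\sum_{i\ge j}w_{+,i}^2\ \le\ w_j^2+4H\tau+1. \tag{2.5}$$

Let $\hat w$ consist of the first $j-1$ components of $w$. The condition $G_+\le G$ gives

$$S\le w_j^2+\left(\xi^2+\|\hat w\|^2\right)-\left(\xi_+^2+\|\hat w_+\|^2\right). \tag{2.6}$$

For a Newton-type step, (2.1) and (2.3) give $(\xi_+,\hat w_+)=(1-\theta)(\xi,\hat w)$. Then (2.6) yields $S\le w_j^2+2\theta H^2\le w_j^2+4H\tau$, as required.

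For a residual-type step, put $\kappa\equiv K\alpha$. Then

$$w_+=(1-\kappa)w+b,\qquad b\equiv\psi(\xi)-\psi(\xi_+),\qquad \|b\|\le\frac{H\tau}{2}\le\frac{\kappa}{4H}.$$

If $\kappa\le2$, then $\sqrt S\le|w_j|+1/(2H)$. Both $\sqrt S$ and $|w_j|$ are at most $H$, so $S\le w_j^2+1$. If $\kappa>2$, then

$$\|\hat w_+\|\ge(\kappa-1)\|\hat w\|-\frac{\kappa}{4H}=\|\hat w\|-\frac1{2H}+(\kappa-2)\left(\|\hat w\|-\frac1{4H}\right).$$

It follows that $\|\hat w_+\|\ge\|\hat w\|-1/(2H)$, this being trivial when $\|\hat w\|<1/(4H)$. Hence $\|\hat w\|^2-\|\hat w_+\|^2\le1$. Since $\xi^2-\xi_+^2\le2H\tau$, (2.6) again gives (2.5).

Let $e_k$ be the square of component $j_k$ of $w_k$ for $k<k_*$, and put $e_{k_*}\equiv0$. Note that $e_0=0$. Let $q_k$ be the number of indices $i$ with $j_k<i<j_{k+1}$. For each such $i$ we have $(y_{k+1})_i=0$ and $\xi_{k+1}\le H-i\ell$, so that $|(w_{k+1})_i|\ge\ell^2/2$ by (2.1). Therefore (2.5) implies

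$$e_{k+1}+q_k\ell^4/4\le e_k+4H\tau_k+1 .$$

Every $i\in\{1,\dots,N\}$ either equals some $j_k$ with $k<k_*$ or is counted by some $q_k$. Summing over $k$ and using (2.4), we obtain

$$(N-k_*)\,\ell^4/4\le8H^2+k_* .$$

Suppose that $k_*<N/2$. Since $N\le H^2$, it follows that

$$\frac{H^4}{128N^3}=\frac{N\ell^4}{8}<9H^2,$$

that is, $N^3>h^2/18432$. This contradicts $N^3\le h^2/28^3=h^2/21952$. □

### 2.3. Forcing terms bounded away from one.

With $N=1$, the valley always bends the same way, so the remainders $R$ accumulate. A cap on the forcing terms limits how quickly they can be removed.

**THEOREM 2.2.** *Let $h\ge4$, $N=1$, and $\eta_{\max}\in[0,1)$. On problem (2.2), every run of Algorithm NG with $\eta_k\le\eta_{\max}$ and $\theta_k\le1$ has halving time at least $h\sqrt{1-\eta_{\max}^2}/672$.*

*Proof.* Put $\delta\equiv1-\eta_{\max}^2$. We may assume that $k_*\le H^2$. For a step with $k<k_*$, let $\Delta\equiv\theta Js$, and let $P\equiv G^2-\|F+\Delta\|^2$ be the decrease predicted by the linear model. By Lemma 1.2,

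$$P=\theta(2-\theta)dG^2\ge\theta dG^2=\sqrt d\,G\,\|\Delta\|\ge\tfrac12H\sqrt\delta\,\|\Delta\|. \tag{2.7}$$

We claim that

$$P\le G^2-G_+^2+4H\tau+1. \tag{2.8}$$

For a Newton-type step, $P\le2\theta H^2\le4H\tau$. For a residual-type step with $|w|\le1$, we have $P\le\xi^2-\xi_+^2+w^2\le2H\tau+1$. For a residual-type step with $|w|>1$, we have $\|JF\|\ge K-H^2/2\ge H^3$. Then $\alpha\le\alpha_*\le G/\|JF\|\le H^{-2}$, so that $\tau\le1$ and $0\le R\le\tau/2$. By (2.3),

$$P-(G^2-G_+^2)=G_+^2-\|F+\Delta\|^2\le2HR\le H\tau .$$

Thus (2.8) holds in every case.

Summing (2.8) and using (2.4) gives $\sum_{k<k_*}P_k\le10H^2$. By (2.7), $\sum_{k<k_*}\|\Delta_k\|\le20H/\sqrt\delta$. Since $w_0=0$ and $|w_{k_*}|\le H$, summing the second component of (2.3) now gives

$$\sum_{k<k_*}R_k\le21H/\sqrt\delta .$$

Put $\tau_k'\equiv\min\{\tau_k,\xi_k-H/2\}$. Then $\sum_{k<k_*}\tau_k'=H/2$ and $R_k\ge(\tau_k')^2/2$. By the Cauchy–Schwarz inequality,

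$$H^2/4\le k_*\sum_{k<k_*}(\tau_k')^2\le42\,k_*H/\sqrt\delta .$$

Hence $k_*\ge H\sqrt\delta/168=h\sqrt\delta/672$. □

## 3. Forcing terms that nearly attain the bounds.

In this section, $F$ is any map satisfying (1.1). Replacing $F(x)$ by $(\lambda/\mu^2)F(\mu x/\lambda)$ rescales the iterates and leaves $h$, the forcing terms, the step lengths, and the tests below unchanged. We therefore assume that $\mu=\lambda=1$, so that $G_0=h$.

### 3.1. The algorithm.

Fix $c_1\in(0,1/2)$ and $c_2\in(c_1,1)$, and let $\phi_k(\theta)\equiv\|F(x_k+\theta s_k)\|^2$. The conditions of Wolfe [15] are

$$\phi_k(\theta)\le\phi_k(0)+c_1\theta\,\phi_k'(0), \tag{3.1}$$

$$\phi_k'(\theta)\ge c_2\,\phi_k'(0). \tag{3.2}$$

**Algorithm NGW: Newton–GMRES Method with a Wolfe Line Search**

> Run Algorithm NG, taking $\theta_k=1$ if this satisfies (3.1), and otherwise any $\theta_k\in(0,1)$ that satisfies (3.1) and (3.2).

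By Lemma 1.2, $\phi_k'(0)=-2d_kG_k^2<0$. If $\theta=1$ violates (3.1), then a minimizer of $\phi_k(\theta)-c_1\theta\phi_k'(0)$ over $[0,1]$ is interior and satisfies both conditions. Thus the algorithm is well defined. From (3.1),

$$G_{k+1}\le(1-c_1\theta_kd_k)\,G_k. \tag{3.3}$$

Since $d_k\ge1-\eta_k$, every step passes the acceptance test of Algorithm INB with parameter $c_1$. Condition (3.2) is an additional requirement on shortened steps.

### 3.2. The direction of a GMRES iterate.

A forcing term near one does not guarantee an inaccurate step, because the last GMRES iteration may solve the system exactly. It does guarantee that all earlier iterations nearly stagnated. The next lemma turns this into a bound on the component of the step orthogonal to the right-hand side. The bound involves neither $\|J\|$ nor the number of iterations.

**LEMMA 3.1.** *Suppose that $v^TJv\ge\|v\|^2$ for all $v$, that $\|g\|=1$, and that $0<\eta<1$. Let $u$ be the first GMRES iterate for $Ju=g$ with $\|g-Ju\|\le\eta$, and set*

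$$d\equiv1-\|g-Ju\|^2,\qquad p\equiv u/d,\qquad T\equiv\sqrt{1-\eta^2}\,/\eta .$$

*Then $\|p\|\le1$, and there are a number $A\in(0,1]$ and a unit vector $v$ such that*

$$0<g^Tp\le A,\qquad\|p-(g^Tp)g\|\le4AT, \tag{3.4}$$

$$v^TJv\le1/A,\qquad\|v-g\|\le4T. \tag{3.5}$$

*Remark:* The proof first rederives the known relation between GMRES and Galerkin (FOM) iterates; see Brown [2] and Zhou and Walker [19]. Identity (3.7) below is a nonsymmetric counterpart of relations of Hestenes and Stiefel [7] for conjugate gradients.

*Proof.* Let $u$ be the $m$th iterate, and let $r_j$ be the $j$th GMRES residual. Let $\mathcal K_j\equiv\operatorname{span}\{g,\dots,J^{j-1}g\}$, with $\mathcal K_0\equiv\{0\}$. By positive definiteness, for $0\le j\le m$ there is a unique $z_j\in\mathcal K_j$ such that $\rho_j\equiv g-Jz_j$ is orthogonal to $\mathcal K_j$. In particular, $z_0=0$ and $\rho_0=g$.

Since $\rho_j\in\mathcal K_{j+1}$, the $\rho_j$ are mutually orthogonal. For $j<m$ we have $\|\rho_j\|\ge\|r_j\|>\eta$. Consequently, for $j\le m$, the vectors $\rho_0,\dots,\rho_{j-1}$ form an orthogonal basis of $\mathcal K_j$. Also, $\rho_0,\dots,\rho_j$ are affinely independent, so their affine hull is all of $g-J\mathcal K_j$.

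The shortest vector in this hull is

$$r_j=\sum_{i=0}^j\omega_i\rho_i,\qquad\omega_i=\frac{\|r_j\|^2}{\|\rho_i\|^2},\qquad\frac1{\|r_j\|^2}=\sum_{i=0}^j\frac1{\|\rho_i\|^2}.$$

The only exception is the case $j=m$, $\rho_m=0$, in which $\omega_m=1$ and the other weights vanish. Taking $j=m-1$ gives

$$\sum_{i=1}^{m-1}\|\rho_i\|^{-2}\le\eta^{-2}-1=T^2. \tag{3.6}$$

Taking $j=m$ gives $u=\sum_i\omega_iz_i$ with $\omega_0=1-d$. Hence $p$ is a convex combination of $z_1,\dots,z_m$.

Let $\|z\|_J\equiv(z^TJz)^{1/2}$, the norm defined by the symmetric part of $J$. For $0\le i<j\le m$, the residual $\rho_j$ is orthogonal to $z_i$ and $z_j$, and $\rho_i$ is orthogonal to $z_i$. Therefore

$$\|z_j-z_i\|_J^2=(z_j-z_i)^T(\rho_i-\rho_j)=z_j^T\rho_i. \tag{3.7}$$

With $i=0$, this gives $\|z_j\|^2\le\|z_j\|_J^2=g^Tz_j\le\|z_j\|$. For $j\ge1$ we have $z_j\ne0$, because $\rho_j$ is orthogonal to $g$. Thus $\|z_j\|\le1$ and $0<g^Tz_j\le1$.

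Set $A\equiv\max_{1\le j\le m}g^Tz_j$. By (3.7) and the triangle inequality, $0\le z_j^T\rho_i\le4A$ for $i<j$. Expanding $z_j$ in the orthogonal basis of $\mathcal K_j$ and using (3.6), we find

$$\|z_j-(g^Tz_j)g\|^2=\sum_{i=1}^{j-1}\frac{(z_j^T\rho_i)^2}{\|\rho_i\|^2}\le16A^2T^2 .$$

The bound $\|p\|\le1$ and (3.4) follow by convexity.

Finally, choose $j$ with $g^Tz_j=A$, and let $v\equiv z_j/\|z_j\|$. Since $\|z_j\|\ge A$, we have $v^TJv=A/\|z_j\|^2\le1/A$. The angle between $v$ and $g$ is acute and has tangent at most $4T$, so $\|v-g\|\le4T$. □

### 3.3. Progress over consecutive steps.

A single step may still achieve very little. We show that this can happen only if the quadratic form of the Jacobian, in directions near $F$, drops by a fixed fraction along the step. Strong monotonicity limits how many times in succession it can do so. Set

$$\beta\equiv1-c_2,\qquad\epsilon\equiv\beta/200,\qquad a\equiv c_1\epsilon,\qquad M(\delta)\equiv\left\lfloor(8/\beta)\ln(1/\delta)\right\rfloor .$$

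**LEMMA 3.2.** *Let $0<\delta\le1/2$. Among any $M(\delta)$ consecutive steps of Algorithm NGW with $\delta/4\le1-\eta_k^2\le\delta$, there is one for which*

$$G_k-G_{k+1}\ge a\min\{\delta G_k,\ \delta^{-1/2}\}. \tag{3.8}$$

*Proof.* Put $L\equiv\delta^{-1/2}$, and call a step *short* if

$$t\equiv\theta d<\epsilon\min\{\delta,\ L/G\}.$$

By (3.3), a step that is not short satisfies (3.8). For $F(x)\ne0$, define

$$V(x)\equiv\min_{\|v\|=1}\left\{v^TF'(x)v+L\left\|v-\frac{F(x)}{\|F(x)\|}\right\|\right\}.$$

By (1.1), $V(x)\ge1$. We shall prove that every short step satisfies

$$V\le L\qquad\text{and}\qquad V_+\le(1-\beta/12)\,V. \tag{3.9}$$

Consider a short step, and apply Lemma 3.1 with $g\equiv F/G$. Then $s=-Gdp$ and $x_+=x-tGp$. Lemma 1.2 and $d\ge\delta/4$ give

$$g^TJp=1,\qquad\|Jp\|=d^{-1/2}\le2L .$$

Since $T^2\le2\delta$, we have $4T\le6/L$. Thus (3.4) and (3.5) give

$$p=\sigma g+q,\qquad0<\sigma\le A,\qquad\|q\|\le6/L,\qquad V\le1/A+6\le7/A. \tag{3.10}$$

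The step has length at most $tG\le\epsilon L$. Hence $E\equiv J_+-J$ satisfies $\|E\|\le\epsilon L$, and $\|F'(\cdot)p\|\le3L$ on the segment from $x$ to $x_+$. With $f\equiv F_+/G$, integration along this segment gives

$$\|f-g\|\le3Lt\le3\epsilon/L .$$

In particular, $f\ne0$, and $g_+\equiv f/\|f\|$ satisfies $\|g_+-g\|\le6\epsilon/L$.

Since $\theta=t/d<4\epsilon<1$, condition (3.2) holds. It states that $f^TJ_+p\le c_2$. Therefore

$$g^TEp=f^TJ_+p+(g-f)^TJ_+p-1\le-\beta+9\epsilon,$$

and

$$\sigma\,g^TEg=g^TEp-g^TEq\le-\beta+15\epsilon\le-0.9\,\beta .$$

By (3.10), $1/\sigma\ge V/7$. It follows that

$$g^TEg\le-\beta V/8. \tag{3.11}$$

Together with $\|E\|\le\epsilon L$, this proves the first part of (3.9).

Now let $v$ attain the minimum that defines $V=V(x)$. Then $L\|v-g\|\le V$, and so

$$v^TEv\le g^TEg+2\|E\|\,\|v-g\|\le-\beta V/8+2\epsilon V .$$

Using the same $v$ at $x_+$, and recalling that $V\ge1$, we obtain

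$$V_+\le V+v^TEv+L\|g_+-g\|\le(1-\beta/8+8\epsilon)\,V\le(1-\beta/12)\,V .$$

This completes the proof of (3.9).

If $r\ge1$ consecutive steps are short, then (3.9) gives $1\le Le^{-\beta r/12}$, that is, $r\le(6/\beta)\ln(1/\delta)$. This is less than $M(\delta)$, because $(2/\beta)\ln(1/\delta)>1$. □

**THEOREM 3.3.** *Assume (1.1), and let $0<\delta\le1/2$. Every run of Algorithm NGW with the constant forcing term $\eta_k=\sqrt{1-\delta}$ has halving time at most*

$$M(\delta)\left\lceil a^{-1}\max\{1/\delta,\ h\sqrt\delta\}\right\rceil .$$

*Proof.* As long as $G_k>h/2$, Lemma 3.2 shows that each block of $M(\delta)$ steps reduces $G_k$ by at least $a\min\{\delta h/2,\delta^{-1/2}\}$. The stated number of blocks suffices for a total reduction of $h/2$. □

*Proof of Theorem 1.1.* The lower bound follows from Theorems 2.1 and 2.2 and the trivial bound $W\ge1$.

For the upper bound, take $c_1=1/4$ and $c_2=1/2$, and put $\delta\equiv\max\{h^{-2/3},1-\eta_{\max}^2\}$. If $\delta\le1/2$, the forcing term $\sqrt{1-\delta}$ respects the cap. The bound then follows from Theorem 3.3, since $\ln(1/\delta)\le\ln h$ and

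$$1/\delta\le h\sqrt\delta\le h^{2/3}+h\sqrt{2(1-\eta_{\max})} .$$

If $\delta>1/2$, then $1-\eta_{\max}>1/4$, and the classical argument suffices. Take $\eta_k=0$ and $\theta_k=\min\{1,1/G_k\}$. Then

$$G_{k+1}\le(1-\theta_k)G_k+\tfrac12\theta_k^2G_k^2\le\max\{G_k-\tfrac12,\ \tfrac12G_k\},$$

and the halving time is at most $h+1$. □

### 3.4. A safeguard.

The forcing term used above depends on $h$, which is rarely known. The number of steps since $\|F\|$ was last halved can take its place.

Divide a run into *stages*. The first stage begins at $k=0$. If a stage begins at $k_0$, the next begins at the first $k$ with $G_k\le G_{k_0}/2$. Fix $\Gamma>0$, $\bar\eta\in[0,1)$, and an integer $j_0\ge2$ with $\bar\eta^{\,j_0}<1/2$; for example, $\bar\eta=0.9$ and $j_0=10$. At each step, select a tentative $\eta_k\in[0,\bar\eta]$ by any rule, and then apply the following.

*Stagnation safeguard:* If $j\ge j_0$ steps have been completed in the current stage, replace $\eta_k$ by

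$$\max\left\{\eta_k,\ 1-\Gamma\,\frac{\ln j}{j}\right\}.$$

The safeguard uses only ratios of residual norms, so it does not depend on the scale of $F$.

**THEOREM 3.4.** *There is a constant $C$, depending only on $c_1,c_2,\Gamma,\bar\eta$, and $j_0$, with the following property. Assume (1.1) and $h\ge2$, and run Algorithm NGW with the stagnation safeguard. Then the iterates reach or converge to $x_*$. At every step with $k\ge Ch^{2/3}\ln h$, we have $\lambda\|F(x_k)\|/\mu^2\le1/2$ and $\theta_k=1$, and the tentative forcing term is used unchanged.*

*Proof.* We first bound the length of a stage that begins with residual norm $G$. Put $\delta(i)\equiv2\Gamma(\ln i)/i$, which decreases for $i\ge3$. Choose $i_0\ge\max\{3,j_0\}$, depending only on the parameters, so that for all $i\ge i_0$,

$$1/i\le\delta(i)\le\min\{1/2,\ 2(1-\bar\eta)\},\qquad(8/\beta)\ln i\le i .$$

Let $i_1$ be the least integer $i\ge i_0$ with $\delta(i)^{3/2}G\le1$. Then $i_1\le C_1(G+2)^{2/3}\ln(G+2)$, where $C_1$ depends only on the parameters.

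Let $i\ge i_1$ and $\delta=\delta(i)$, and suppose that the stage contains all steps with $i\le j<2i$. For these steps, $\eta_k=1-\Gamma(\ln j)/j$, and hence $\delta/4\le1-\eta_k^2\le\delta$. The minimum in (3.8) equals $\delta G_k$. Since $M(\delta)\le(8/\beta)\ln i\le i$, these $i$ steps contain at least $\beta i/(16\ln i)$ disjoint blocks of length $M(\delta)$. By Lemma 3.2, together they multiply the residual norm by at most

$$\exp\left(-a\delta\,\frac{\beta i}{16\ln i}\right)=\exp(-a\beta\Gamma/8).$$

Apply this with $i=i_1,2i_1,4i_1,\dots$. With $B\equiv\lceil8\ln2/(a\beta\Gamma)\rceil$, the length of the stage is at most

$$2^Bi_1\le2^BC_1(G+2)^{2/3}\ln(G+2). \tag{3.12}$$

In particular, every stage is finite, and the iterates reach or converge to $x_*$.

Next, set $G_*\equiv\min\{1/2-c_1,\ 2(2^{-1/j_0}-\bar\eta)\}>0$, and consider a step with $G\le G_*$. By (1.1) and Lemma 1.2, $\|s\|^2\le\|Js\|^2=dG^2$. Therefore

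$$\|F(x+s)\|\le\left(\sqrt{1-d}+dG/2\right)G,$$

and squaring gives

$$\|F(x+s)\|^2\le\left[1-d(1-2G)\right]G^2\le(1-2c_1d)\,G^2 .$$

Thus the full step is accepted, and

$$G_{k+1}\le(\eta_k+G_k/2)\,G_k. \tag{3.13}$$

When $\eta_k\le\bar\eta$, the factor in (3.13) is at most $2^{-1/j_0}$. A stage that begins with $G\le G_*$ consequently ends within $j_0$ steps, before the safeguard can act.

It remains to count the steps in the stages that begin with $G>G_*$. Stage $r=0,1,\dots$ begins with $G\le2^{-r}h$. Summing (3.12) over $r<\log_2(h/G_*)$ gives at most $Ch^{2/3}\ln h$ steps. □

*Remark:* The safeguard is compatible with the local rates of [5]. Take the tentative terms from Choice 1 or Choice 2, truncated at $\bar\eta$, and let $k$ be large. Choice 1 gives $\eta_k\le\|s_{k-1}\|^2/(2G_{k-1})\le G_{k-1}/2$. Then (3.13) yields $G_{k+1}\le G_{k-1}G_k$, and the r-order is at least $(1+\sqrt5)/2$. Choice 2 gives $\eta_k\le\gamma(G_k/G_{k-1})^2$. Then

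$$G_{k+1}/G_k^2\le\gamma\,G_k/G_{k-1}^2+1/2,$$

and the convergence is q-quadratic for $\gamma<1$.

## 4. Conclusions.

For residual-decreasing Newton–GMRES under (1.1), the best worst-case exponent of $h$ that forcing terms can achieve is $2/3$. With step lengths at most one, any fixed cap $\eta_{\max}<1$ raises this exponent to one. This applies to every choice tested in [5] within Algorithm INB.

The benefit of avoiding oversolving can thus be unbounded. On the two-dimensional example of Theorem 2.2, every rule with a fixed cap and $\theta_k\le1$ needs $\Omega(h)$ steps, while the safeguarded Algorithm NGW needs $O(h^{2/3}\ln h)$. Each step there costs at most two GMRES iterations.

These are worst-case results with unoptimized constants, and the safeguard has not been tested numerically. The upper bounds count outer steps, not GMRES iterations or line-search evaluations. Their proofs use unrestarted GMRES and the curvature condition (3.2), so they do not cover GMRES($m$) or plain backtracking. The lower bounds use the requirement that $\|F\|$ not increase, together with nonsymmetric Jacobians whose condition numbers grow with $h$. We do not know whether the factor $\ln h$ can be removed, or whether the optimal exponent is smaller when $F$ is a gradient.
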